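# FedZMG on Infinitely Wide ReLU Networks: Zero-Mean Weights and Gradients Save a Factor of the Effective Dimension under Extreme Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Zero Mean Gradients (FedZMG) removes the mean of each neuron's gradient, at no cost in communication or client memory. Its existing analysis covers strongly convex objectives, improves on FedAvg by a constant, and needs an initialization that depends on the unknown optimum. This paper determines what the projection is worth in a neural network. The model is a fully connected ReLU network with a fixed number of hidden layers, at least two, in the infinite-width tangent-kernel limit. Inputs are standardized, the initial output is zero, no class is rare, and all clients participate. Let $B$ be the kernel norm needed to reach a given loss, and let $D$ be the effective input dimension of the clients. If every client holds one class, FedAvg with cross-entropy and bounded learning rates needs order $B^2$ rounds, and $E$ local steps save at most a factor of order $\log^2E$. FedZMG, started from zero-mean weights and with a suitably scaled output bias, comes within any fixed tolerance of the same loss in $O(1+B^2/D)$ rounds, for every partition. For single-class clients both bounds are tight on each individual task, up to the tolerance and the logarithm. Neither zero-mean weights nor zero-mean gradients give the gain alone. For the squared loss, the lower bound holds for every stable constant pair of client and server learning rates.

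**Index Terms.** Federated Learning, Zero Mean Gradients, client drift, label skew, neural tangent kernel, round complexity

## I. INTRODUCTION

In Federated Learning (FL), a server and many clients fit one model while the data stay with the clients [1]. The standard method, FedAvg, saves communication by taking several local steps between two averaging rounds. When the clients' distributions differ, the local models drift apart, and the damage is especially severe when each client sees one class [2]. Control variates counter this drift, at the price of client memory and additional messages [3].

Zantalis, Zervas and Koulouras [4] proposed a remedy with neither cost. Their method, FedZMG, applies gradient centralization [5] in every local step. It trained neural networks faster than FedAvg, most clearly on their most label-skewed dataset. Their theorem does not explain this observation. It concerns strongly convex objectives, changes only the constant in an upper bound, and requires $\mathbf 1^\top(w_0-w^*)=0$ for the unknown optimum $w^*$. Three questions remain. Can the projection gain more than a constant over a tuned FedAvg? What is lost when the mean is discarded? What should replace the condition on $w_0$?

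In this paper, these questions are answered for fully connected ReLU networks in the infinite-width limit, under the assumptions of Sections III and IV. Table I summarizes the outcome. Here $B$ measures the complexity of the task, and $D$ is an effective dimension that equals the input dimension for isotropic data.

**Table I.** Rounds needed with single-class clients, cross-entropy, plain averaging and bounded learning rates. The output bias has scale $D^{-1/2}$. Each entry is an upper and a lower bound, up to constants, a factor $\log^2E$ and a fixed additive tolerance in the loss.

| Initial weights | FedAvg | FedZMG |
|---|---|---|
| Independent Gaussian | $1+B^2$ | $1+B^2$ |
| Zero-mean Gaussian | $1+B^2$ | $1+B^2/D$ |

The reason is that ReLU activations have a positive mean, so a small change of the weights can shift the logits by a constant. A single-class client uses this shortcut, its loss collapses, and its remaining local steps are wasted. Centering makes the shortcut $D$ times more expensive in squared norm. Every other coefficient of the kernel keeps its order of magnitude.

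There are three contributions. The first is a description of the tangent kernel of gradient centralization at every depth. The second is a pair of matching round bounds that hold task by task, with no separability assumption on the pooled data. The third is a set of explicit separations, including a linear task on which FedZMG classifies perfectly after $O(1)$ rounds, while FedAvg has at least 25% error for a number of rounds nearly linear in the dimension (both with exact local gradients).

Section II reviews earlier work, and Section III specifies the model and the algorithm. Section IV contains the analysis, which Section V applies to explicit tasks. Sections VI and VII give the discussion and the conclusion.

## II. BACKGROUND AND RELATED WORK

That a nonzero input mean creates one large Hessian eigenvalue goes back to LeCun, Kanter and Solla [6]. For wide networks, this outlier and its relation to normalization were studied by Karakida et al. [7] and Jacot et al. [8]. Murray et al. [9] traced it to the constant term in the power series of the tangent kernel. Agarwal et al. [10] showed that centered, normalized activations improve conditioning with depth. The zero-mean initialization used below, including its gain, is that of Brock et al. [11]. The outlier is therefore a known phenomenon. However, these works concern centralized training. They do not say whether it costs communication rounds, and on identically distributed clients local steps compensate for it completely (Corollary 2).

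In FL, Zhang et al. [12] found that layer normalization helps under extreme label skew and connected this to local overfitting. Kim et al. [13] impose a centralization constraint on local updates. An unbounded separation in rounds between such a method and FedAvg does not appear to have been proved before.

Convergence of FedAvg on wide networks was established in [14], [15], and on separable logistic regression in [16]. These results are upper bounds. Lower bounds such as [17] construct worst-case convex objectives. The lower bounds below apply to every task split by class.

Several tools are borrowed. The wide limit follows the standard tangent-kernel argument [18]–[20], which is repeated because the weights and gradients are centered here. Chen and Xu [21] proved that the coefficients of the ordinary ReLU tangent kernel are $O(j^{-3/2})$. Lemma 2 gives an elementary two-sided estimate that also covers the centered kernels. The comparator that grows with the learning rate in Lemma 6 is due to Wu et al. [22]. Lemma 7 uses the description of quadratic FedAvg by Charles and Konečný [23].

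## III. ALGORITHM: FEDZMG WITH ZERO-MEAN INITIALIZATION

This section fixes the learning problem and the four variants that are compared.

### A. PROBLEM FORMULATION

The Euclidean norm is written $|\cdot|$. In any dimension $n$, the zero-mean projection is $\Phi=I-\frac1n\mathbf 1\mathbf 1^\top$. Inputs are standardized: they lie on the unit sphere $\mathbb S$ of the $d$-dimensional hyperplane $\mathbf 1^\perp\subset\mathbb R^{d+1}$. Labels lie in $\{1,\dots,Q\}$, with $Q\ge2$.

Client $k$ has a distribution $\mathcal D_k$, with expectation $\mathbb E_k$, and a weight $p_k>0$, with $\sum_kp_k=1$. For $f:\mathbb S\to\mathbb R^Q$, let

$$F(f)=\sum_{k=1}^Kp_kF_k(f),\qquad F_k(f)=\mathbb E_k\,\ell(f(x),y).\tag{1}$$

The distributions may be empirical or population distributions, so $F$ may be a training or a test loss. The loss $\ell(v,y)$ is either the softmax cross-entropy or $\frac12|v-e_y|^2$. Both are convex in $v$ and satisfy $|\nabla\ell|^2\le2\ell$. The *effective dimension* is

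$$D=1\big/\max_k\|\mathbb E_k\,xx^\top\|_{\rm op}\in[1,d].\tag{2}$$

The network has $L\ge2$ hidden layers of width $m$ and activation $\sigma(z)=\sqrt2\max(z,0)$:

$$z^1=W^1x,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=\sqrt{\chi/m}\;W^{l+1}h^l\quad(1\le l\le L).$$

Its logits are

$$f(\theta,x)=z^{L+1}(\theta,x)-z^{L+1}(\theta_0,x)+\omega a.\tag{3}$$

Here $\theta$ collects the matrices $W^l$ and an output bias $a\in\mathbb R^Q$, whose scale $\omega\in[0,1]$ is fixed. The choice $\omega=0$ gives a network without biases. As in [20], the initial output is subtracted.

### B. ALGORITHM DESCRIPTION

#### 1) PHASE I: INITIALIZATION

The bias starts at zero, and the matrices $G^l$ have independent standard Gaussian entries. *Independent* (He) initialization uses $W^l=G^l$ and $\chi=1$. *Zero-mean* initialization uses $W^l=G^l\Phi$ and $\chi=\pi/(\pi-1)$. Both choices of $\chi$ give pre-activations of unit variance in the limit.

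#### 2) PHASE II: LOCAL UPDATE

Each client starts from the global parameters $\theta_t$ and takes $E$ gradient steps on all layers, with learning rate $\eta$. A step uses a fresh minibatch from $\mathcal D_k$, of any size, or the exact local gradient. FedZMG replaces the gradient $\nabla_{W^l}$ by $(\nabla_{W^l})\Phi$ and leaves the bias gradient unchanged. This is Algorithm 1 of [4] without weight decay. FedAvg omits the projection.

#### 3) PHASE III: SERVER AGGREGATION

From the final local parameters $\theta^k$, the server forms

$$\theta_{t+1}=\theta_t+\gamma\Big(\sum_kp_k\theta^k-\theta_t\Big)+\tau(\theta_t-\theta_{t-1}),\qquad\theta_{-1}=\theta_0.\tag{4}$$

Plain averaging ($\gamma=1$, $\tau=0$) is meant unless stated otherwise.

FedZMG with zero-mean initialization is called the **centered** variant. The other three combinations are called **uncentered**. The centered variant keeps $W^1\mathbf 1=0$, so its run is unchanged by arbitrary intensity shifts $x\mapsto x+c\mathbf 1$.

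## IV. THEORETICAL ANALYSIS

The four variants are first shown to differ essentially in a single number. That number is then shown to determine the round complexity. Throughout, $c$ and $C$ denote positive constants that depend only on $L$, $Q$ and the class mass $\mu_0$ of Assumption 2. They do not depend on $d$, $K$ or the sample sizes.

### A. GEOMETRIC PROPERTIES OF THE ZMG OPERATOR

For standard Gaussians $Z,Z'$ with correlation $s$, put $\kappa(s)=\mathbb E\,\sigma(Z)\sigma(Z')$. The arc-cosine formulas [24] state that

$$\kappa(0)=\frac1\pi,\qquad\kappa(1)=1,\qquad\kappa'(s)=\mathbb E\,\sigma'(Z)\sigma'(Z')=\frac12+\frac{\arcsin s}\pi.$$

Let $\iota=1$ for zero-mean initialization and $\zeta=1$ for FedZMG, each being $0$ otherwise. Define

$$\varphi=\chi\Big(\kappa-\frac\iota\pi\Big),\qquad\rho_0(s)=s,\qquad\rho_l=\varphi\circ\rho_{l-1},\qquad P_l=\prod_{i=l}^{L-1}\varphi'(\rho_i),$$

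with $P_L=1$. Note that $\varphi(1)=1$. The kernel of the variant is

$$\Theta(s)=\omega^2+sP_0(s)+\chi\sum_{l=1}^L\Big(\kappa(\rho_{l-1}(s))-\frac\zeta\pi\Big)P_l(s).\tag{5}$$

**Lemma 1 (Wide limit).** *Fix the federation, the number of rounds and the training schedule. As $m\to\infty$, the logits at each input and the loss of each global iterate converge in probability to those of the following process. It starts at $f_0=0$, aggregates functions by rule (4), and takes local steps*

$$f\leftarrow f-\eta\operatorname*{avg}_{(x,y)\in\text{batch}}\nabla\ell(f(x),y)\,\Theta(x^\top\cdot).\tag{6}$$

*Proof.* Let $J(\theta,x)$ be the Jacobian of the logits, and let $\Pi$ be the orthogonal projection applied to gradients. For fixed $x,x',R$, the following limits in probability are established:

- (a) $J(\theta_0,x)\,\Pi\,J(\theta_0,x')^\top\to\Theta(x^\top x')I_Q$;
- (b) $\sup_{|\theta-\theta_0|\le R}\|J(\theta,x)-J(\theta_0,x)\|\to0$.

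Let $\delta^l$ be the gradient of one logit with respect to $z^l$, so that $\delta^l=\sqrt{\chi/m}\,\sigma'(z^l)\odot (W^{l+1})^\top\delta^{l+1}$. The gradients with respect to $W^1$ and $W^{l+1}$ are $\delta^1x^\top$ and $\sqrt{\chi/m}\,\delta^{l+1}(h^l)^\top$. FedZMG leaves the first unchanged and replaces $h^l$ by $\Phi h^l$ in the second.

With probability tending to one, every $G^l$ has operator norm at most $3\sqrt m$. On this event, $|h^l|\le C\sqrt m$, $|\delta^l|\le C$ and $\|J\|\le C$ for all $x$ and all $|\theta-\theta_0|\le\sqrt m$.

*Forward pass.* Given the earlier layers, the coordinates of $(z^l(x),z^l(x'))$ are independent, identically distributed Gaussian pairs. By induction and the law of large numbers, their variances tend to $1$ and their covariance to $\rho_{l-1}(x^\top x')$. Moreover, $\mathbf 1^\top h^l/m\to\pi^{-1/2}$, and so

$$\tfrac1m\langle h^l(x),h^l(x')\rangle\to\kappa(\rho_{l-1}),\qquad\tfrac1m\langle\Phi h^l(x),\Phi h^l(x')\rangle\to\kappa(\rho_{l-1})-\tfrac1\pi.$$

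*Backward pass.* Let the columns of $U_l$ be an orthonormal basis of the span of $\Phi^\iota h^l(x)$ and $\Phi^\iota h^l(x')$. Gaussian conditioning gives

$$G^{l+1}=N_lU_l^\top+\tilde G^{l+1}(I-U_lU_l^\top),\qquad N_l=G^{l+1}U_l,$$

where the $\tilde G^{l+1}$ are standard Gaussian, independent of each other and of $(G^1,N_1,\dots,N_L)$. Hence $\xi^l=(\tilde G^{l+1})^\top\delta^{l+1}$ has conditionally independent $N(0,|\delta^{l+1}|^2)$ entries. The claim is that

$$\big|(W^{l+1})^\top\delta^{l+1}-\xi^l\big|=O_P(1).\tag{7}$$

The left side is at most $|N_l^\top\delta^{l+1}|+|U_l^\top\xi^l|+|(I-\Phi)\xi^l|$. The last two terms are projections of a Gaussian vector onto at most two dimensions, so they are $O_P(1)$. The first is $O_P(1)$ for $l=L$, because $N_L$ has bounded size. For $l<L$, substitute (7) at level $l+1$ into the formula for $\delta^{l+1}$ and use $\|N_l\|=O_P(\sqrt m)$. The error term contributes $O_P(1)$, and $\xi^{l+1}$ contributes a conditionally Gaussian vector of variance $O_P(1)$. This proves (7).

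By (7) and the law of large numbers, each backward step multiplies the limiting inner product by $\chi\kappa'(\rho_{l-1})$. Thus $\langle\delta^{l+1}(x),\delta^{l+1}(x')\rangle$ tends to $P_l$ for equal logit indices and to $0$ otherwise. Summing over the layers gives (a).

*Perturbation.* In the ball of radius $R$, each $z^l$ moves by at most $CR$. A coordinate can change sign only if it starts within $m^{-1/3}$ of zero or moves by at least $m^{-1/3}$. There are $O_P(m^{2/3})$ such coordinates. By (7), the restriction to them of the initial vector $m^{-1/2}(W^{l+1})^\top\delta^{l+1}$ has norm $O_P(m^{-1/6}\sqrt{\log m})$. Downward induction shows that every $\delta^l$ moves by $o_P(1)$, uniformly in the ball. So does $h^l/\sqrt m$, which gives (b).

*Training.* Since $\|J\|\le C$ and $|\nabla\ell(v,y)|\le2+|v|$, the finitely many iterates stay in a ball whose radius does not depend on $m$. By (b), $f(\theta,x)=J(\theta_0,x)(\theta-\theta_0)+o_P(1)$ there. By (a) and (b), a local step changes this linear function as in (6), up to $o_P(1)$, and rule (4) is linear. All errors are uniformly bounded on the event above, so they may be integrated over $x$. Induction over the steps completes the proof. ∎

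**Lemma 2 (Centering removes only the constant term).** *Write $\Theta(s)=\sum_{j\ge0}\vartheta_js^j$. In all four variants,*

$$cj^{-3/2}\le\vartheta_j\le Cj^{-3/2}\qquad(j\ge1).$$

*In the centered variant $\vartheta_0=\omega^2$. In the other three, $\frac1{2\pi}\le\vartheta_0\le C$.*

*Proof.* The series $\kappa-1/\pi$, $\kappa'$ and $\varphi$ have nonnegative coefficients, so every term of (5) does.

*Constant term.* In the centered variant $\rho_l(0)=0$ for all $l$, and hence $\Theta(0)=\omega^2$. If $\zeta=0$, the term $l=L$ contributes at least $1/\pi$. If $\zeta=1$ and $\iota=0$, then $\rho_{L-1}(0)\ge1/\pi$ because $L\ge2$. The same term then contributes at least $\kappa(1/\pi)-1/\pi\ge1/(2\pi)$.

*Lower bound.* Coefficient by coefficient, each factor of $P_0$ dominates $1/2$, the first dominates $\kappa'(s)$, and the second dominates $1/2+s/(2\pi)$. So $\Theta$ dominates $cs(1+s)\kappa'(s)$. The series $\kappa'$ has constant term $1/2$ and odd coefficients of exact order $j^{-3/2}$, which gives the bound.

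*Upper bound.* Let $\mathcal A$ be the set of series with coefficients $O(j^{-3/2})$. It is closed under sums and products, and it contains $\kappa$ and $\kappa'$. It remains to show that $H\in\mathcal A$ implies $H\circ\varphi\in\mathcal A$. The series $1-\sqrt{1-s}$ has positive coefficients of exact order $j^{-3/2}$, so a multiple of it dominates $H-H(0)$ in absolute value. It therefore suffices to prove $\sqrt{1-\varphi}\in\mathcal A$.

For both initializations,

$$1-\varphi(s)=\chi(1-\kappa(s))=\chi\Big(1-\frac1\pi\Big)(1-s)(1+r(s)),\qquad r(0)=0.$$

The coefficients of $r$ are proportional to tail sums of those of $\kappa$, which are $O(j^{-5/2})$. So they are nonnegative and $O(j^{-3/2})$. From $\kappa'(1)=1$ it follows that $r(1)=1/(\pi-1)<1/2$.

Among $n$ monomials of total degree $j$, one has degree at least $j/n$. The $j$-th coefficient of $r^n$ is thus at most $Cn(n/j)^{3/2}2^{1-n}$. Summing the binomial series gives $\sqrt{1+r}\in\mathcal A$. Since also $\sqrt{1-s}\in\mathcal A$, the proof is complete. ∎

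Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta I_Q$. Its norm $\|\cdot\|$ is compared with a reference norm $\|\cdot\|_S$ that depends on neither the variant nor the depth:

$$\|f\|^2=\min\sum_{j\ge0}\frac{\|A_j\|_F^2}{\vartheta_j},\qquad\|g\|_S^2=\min\sum_{j\ge1}j^{3/2}\|A_j\|_F^2.$$

The minima range over the representations $f(x)=\sum_{j\ge0}A_jx^{\otimes j}$ and $g(x)=\sum_{j\ge1}A_jx^{\otimes j}$ on $\mathbb S$, with $A_0=0$ if $\vartheta_0=0$. The number that distinguishes the variants is

$$\nu=\begin{cases}\omega^2+1/d&\text{for the centered variant,}\\1&\text{for the uncentered variants.}\end{cases}\tag{8}$$

**Lemma 3 (The price of a constant).** *Vectors $b\in\mathbb R^Q$ are identified with constant functions.*

1. $\|b+g\|^2\le C(|b|^2/\nu+\|g\|_S^2)$.
2. *Every $f\in\mathcal H$ equals $b+g$ with $|b|^2/\nu+\|g\|_S^2\le C\|f\|^2$.*
3. $\mathbb E_k|g(x)|^2\le3\|g\|_S^2/D$ *for every client $k$.*

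*Proof.* A constant $b$ can be represented in degree zero at cost $|b|^2/\vartheta_0$. It can also be represented as $b\,x^\top\Phi x$ at cost $d|b|^2/\vartheta_2$. By Lemma 2, the smaller cost is at most $C|b|^2/\nu$, and $\|g\|\le C\|g\|_S$. This gives part 1. For part 2, take $b=A_0$ and use Lemma 2 and $\vartheta_0\le C\nu$.

For part 3, $|A_jx^{\otimes j}|$ is at most the Frobenius norm of $A_j$ contracted with $x$ in one slot. Therefore $\mathbb E_k|A_jx^{\otimes j}|^2\le\|A_j\|_F^2/D$. The claim follows from the Cauchy–Schwarz inequality and $\sum_jj^{-3/2}<3$. ∎

### B. CONVERGENCE ANALYSIS

#### 1) NOTATION AND ALGORITHM

From now on, $f_t$ denotes the global iterate of the process in Lemma 1. The complexity of reaching loss $\alpha$ is

$$B(\alpha)=\inf\{\|g\|_S:\ F(b+g)\le\alpha\text{ for some }b\in\mathbb R^Q\}.\tag{9}$$

It depends only on the pooled distribution and the loss, and not on the partition or the variant. By Lemma 3, there is a constant $C_1$ such that

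$$\mathbb E_k|f(x)|^2\le\lambda\|f\|^2\quad\text{for all }f\in\mathcal H\text{ and all }k,\qquad\lambda=C_1(\nu+1/D).\tag{10}$$

Two further abbreviations are $\Gamma=1+1/(\nu D)$ and $\Lambda=1+\eta+\log E$.

#### 2) ASSUMPTIONS

- **Assumption 1.** Training follows the infinite-width process (6), and every client participates in every round.
- **Assumption 2.** Every class has pooled probability at least $\mu_0>0$.
- **Assumption 3 (bias shifts, used only for lower bounds).** There are a function $g^\circ$ with $\|g^\circ\|_S\le B_0$ and vectors $b_k$ with $|b_k|\le\beta$, where $\beta\ge1$, such that the following holds. On the data of client $k$, the correct coordinate of $g^\circ+b_k$ exceeds every other coordinate by at least $1$.

If client $k$ holds only the class $y_k$, Assumption 3 holds with $g^\circ=0$, $b_k=e_{y_k}$, $B_0=0$ and $\beta=1$, whatever the inputs are.

#### 3) KEY LEMMAS AND PROOFS

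**Lemma 4 (Progress for every partition).** *If $\eta\Theta(1)+\eta E\lambda<1$, then for either loss and every $f^*\in\mathcal H$,*

$$\big(1-\eta\Theta(1)-\eta E\lambda\big)\frac1T\sum_{t<T}\mathbb EF(f_t)\le F(f^*)+\frac{\|f^*\|^2}{2\eta ET}.$$

*Proof.* Condition on $f_t$, and let $u_0=f_t,u_1,\dots,u_E$ be the iterates of client $k$. By (10) and the Cauchy–Schwarz inequality, $\|\nabla F_k\|^2\le2\lambda F_k$. Convexity then shows that the local loss cannot fall quickly:

$$\mathbb E[F_k(u_{i+1})\mid u_i]\ge F_k(u_i)-\eta\|\nabla F_k(u_i)\|^2\ge(1-2\eta\lambda)F_k(u_i).$$

By Bernoulli's inequality, $\frac1E\sum_{i<E}\mathbb EF_k(u_i)\ge(1-\eta E\lambda)F_k(f_t)$.

The stochastic gradient has second moment at most $2\Theta(1)F_k(u_i)$. Using convexity again,

$$\mathbb E\|u_{i+1}-f^*\|^2\le\mathbb E\|u_i-f^*\|^2-2\eta\big[(1-\eta\Theta(1))\,\mathbb EF_k(u_i)-F_k(f^*)\big].$$

Summing over $i$, averaging over $k$ and applying Jensen's inequality gives

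$$\mathbb E\|f_{t+1}-f^*\|^2\le\|f_t-f^*\|^2-2\eta E\big[(1-\eta\Theta(1)-\eta E\lambda)F(f_t)-F(f^*)\big].$$

The lemma follows by telescoping from $f_0=0$. ∎

**Lemma 5 (A short comparator).** *If $\alpha\le F(0)$ and $B=B(\alpha)<\infty$, there is $f^*$ with $F(f^*)\le\alpha$ and $\lambda\|f^*\|^2\le C\Gamma^2(1+\nu B^2)$.*

*Proof.* Choose $f^*=b+g$ with $F(f^*)\le\alpha$ and $\|g\|_S\le B+1$. By Lemma 3, the pooled mean of $|g|$ is at most $\bar g=(B+1)\sqrt{3/D}$.

For the squared loss, the triangle inequality gives $|b|\le2+\bar g$. For cross-entropy, a common shift of the logits has no effect, so $\max_jb_j=0$ may be assumed. Then $\ell(f^*(x),y)\ge|b_y|-2|g(x)|$, and therefore $\mu_0|b|\le\log Q+2\bar g$.

In both cases $|b|^2\le C(1+B^2/D)$. Lemma 3 yields $\nu\|f^*\|^2\le C\Gamma(1+\nu B^2)$, and $\lambda=C_1\nu\Gamma$. ∎

**Lemma 6 (Local steps saturate).** *Let the loss be cross-entropy and let Assumption 3 hold. Suppose each client takes at most $E$ steps per round, with arbitrary batches of its data and arbitrary learning rates in $[0,\eta]$. Then every global or local iterate $f$ of the first $T\ge1$ rounds satisfies*

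$$\|f\|^2\le C\Lambda^2\big(B_0^2+\beta^2T/\nu\big).$$

*Proof.* Put $M_0=\log(1+Q\eta E)$, $M=M_0+\eta\Theta(1)\le C\Lambda$ and $c_k=M(g^\circ+b_k)$.

Consider a step $u\to u^+$ of client $k$ on one sample $(x,y)$, with rate $\eta'\le\eta$. Let $\hat p$ be the softmax of $u(x)$, and let $\Delta_j=u_y(x)-u_j(x)$. The reproducing property gives

$$\|u^+-c_k\|^2-\|u-c_k\|^2=2\eta'\langle e_y-\hat p,\,u(x)-c_k(x)\rangle+\eta'^2\Theta(1)|e_y-\hat p|^2.$$

The inner product is at most $\sum_{j\ne y}\hat p_j(\Delta_j-M)$, and $|e_y-\hat p|^2\le2\sum_{j\ne y}\hat p_j$. Also $\hat p_j\le e^{-\Delta_j}$ and $\sup_\Delta(\Delta-M_0)e^{-\Delta}=e^{-1-M_0}$. The right side is therefore at most

$$2\eta'\sum_{j\ne y}\hat p_j(\Delta_j-M_0)\le2\eta Qe^{-1-M_0}\le\frac1E.$$

A batch step is an average of single-sample steps, so it obeys the same bound by convexity. Consequently, every local iterate $u$ of round $t$ satisfies

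$$\|u-c_k\|^2\le\|f_t-c_k\|^2+1.\tag{11}$$

Let $\bar c=\sum_kp_kc_k$. Jensen's inequality and (11) give

$$\|f_{t+1}-\bar c\|^2\le\sum_kp_k\|f_t-c_k\|^2+1=\|f_t-\bar c\|^2+\sum_kp_k\|c_k-\bar c\|^2+1.$$

Each $c_k-\bar c$ is a constant function. By Lemma 3, its squared norm is at most $CM^2\beta^2/\nu$, and $\|\bar c\|^2\le CM^2(B_0^2+\beta^2/\nu)$. Summing over the rounds bounds the global iterates, and (11) then bounds the local ones. ∎

The next lemma allows any server learning rate $\gamma>0$ and any server momentum $\tau\in[0,1)$. For the squared loss, let $H_k$ be the Hessian of $F_k$ on $\mathcal H$, and put

$$\mathsf A_k=I-(I-\eta H_k)^E,\qquad\mathsf A=\sum_kp_k\mathsf A_k.$$

Constant parameters $(\eta,E,\gamma,\tau)$ are called *stable* if $\eta\|H_k\|\le2$ for all $k$ and $\gamma\|\mathsf A\|\le2(1+\tau)$. These conditions say that the mean local and global iterations have no exponentially growing mode.

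**Lemma 7 (Tuning the server).** *For the squared loss, single-class clients and stable parameters, $\|\mathbb Ef_T\|^2\le CT^2/\nu$. If $\tau=0$, then $\|\mathbb Ef_T\|^2\le CT/\nu$.*

*Proof.* The constant function $c_k=e_{y_k}$ has zero loss on client $k$. The expected local displacement is therefore $-\mathsf A_k(f_t-c_k)$. With $v=\sum_kp_k\mathsf A_kc_k$, it follows that $\mathbb Ef_T=\gamma\Psi_T(\gamma\mathsf A)v$, where

$$\Psi_{t+1}(s)=(1+\tau-s)\Psi_t(s)-\tau\Psi_{t-1}(s)+1,\qquad\Psi_0=\Psi_{-1}=0.$$

Each $\mathsf A_k$ is positive semidefinite and acts in the same way on all output coordinates. By stability and Lemma 3,

$$V:=\sum_kp_k\langle c_k,\mathsf A_kc_k\rangle=\langle e_1,\mathsf Ae_1\rangle\le\frac C{\gamma\nu}.$$

The Cauchy–Schwarz inequality gives $\langle v,u\rangle^2\le V\langle u,\mathsf Au\rangle$ for every $u$. Taking $u=\Psi_T(\gamma\mathsf A)u'$ with $\|u'\|=1$ shows that

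$$\|\mathbb Ef_T\|^2\le\frac C\nu\max_{0\le s\le2(1+\tau)}s\,\Psi_T(s)^2.$$

If $\tau=0$, then $\Psi_T(s)=\sum_{i<T}(1-s)^i$. So $|\Psi_T|\le T$ and $|s\Psi_T|\le2$, and the maximum is at most $2T$.

In general, $\Psi_T(s)=\sum_{i+j<T}z_1^iz_2^j$, where $z_1,z_2$ are the roots of $z^2-(1+\tau-s)z+\tau$. They lie in the closed unit disc and satisfy $(1-z_1)(1-z_2)=s$. Order them so that $|1-z_2|\ge\sqrt s$. Summing over $j$ first gives $|\Psi_T(s)|\le2T/\sqrt s$, so the maximum is at most $4T^2$. ∎

#### 4) THE MAIN THEOREM

**Theorem 1 (Round complexity of every task).** *Let Assumptions 1 and 2 hold. Consider any of the four variants, with $\nu$ given by (8). Let $\alpha\le F(0)$ and $B=B(\alpha)<\infty$.*

**(i)** *For either loss, every partition, every batch size and every $\varepsilon\in(0,1)$, take $\eta=c\varepsilon$ and $E=\lceil1/\lambda\rceil$. Then plain averaging reaches $\mathbb EF(f_t)\le\alpha+\varepsilon$ at some round*

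$$t\le C\,\varepsilon^{-2}\,\Gamma^2\,(1+\nu B^2).$$

**(ii)** *For cross-entropy under Assumption 3, consider any run with plain averaging, at most $E$ local steps per round and learning rates at most $\eta$. If $F(f_T)\le\alpha$ with positive probability, then*

$$T\ge\frac\nu{\beta^2}\Big(\frac{cB^2}{\Lambda^2}-B_0^2\Big).$$

*For single-class clients this reads $T\ge c\nu B^2/\Lambda^2$.*

**(iii)** *For the squared loss, single-class clients and any stable parameters, $\mathbb EF(f_T)\le\alpha$ requires $T\ge c\nu B^2$ without server momentum, and $T\ge c\sqrt\nu\,B$ with it.*

*Proof.* For (i), both $\Theta(1)$ and $\lambda$ are at most $C$. The chosen parameters therefore make $\eta\Theta(1)+\eta E\lambda$ an arbitrarily small multiple of $\varepsilon$, while $\eta E\ge c\varepsilon/\lambda$. Apply Lemma 4 with the comparator of Lemma 5 and $T$ of order $\varepsilon^{-2}\Gamma^2(1+\nu B^2)$. Since $\alpha\le F(0)\le C$, the average of $\mathbb EF(f_t)$ over $t<T$ is at most $\alpha+\varepsilon$.

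For the lower bounds, part 2 of Lemma 3 shows that $F(f)\le\alpha$ implies $B^2\le C\|f\|^2$. Part (ii) follows from Lemma 6 with $f=f_T$. Part (iii) follows from Lemma 7 with $f=\mathbb Ef_T$, because $F(\mathbb Ef_T)\le\mathbb EF(f_T)$. ∎

#### 5) DISCUSSION

Eliminating $B$ gives a direct comparison of the two algorithms.

**Corollary 1 (One round is worth $D$ rounds).** *Let Assumptions 1 and 2 hold, with cross-entropy, plain averaging and single-class clients. Run centered FedZMG with $\omega^2=1/D$, or with $\omega=0$ if $D\ge d/2$. FedAvg may use either initialization and any $\omega\in[0,1]$. In each statement, $\Lambda$ refers to the given run.*

1. *If a run of FedAvg has expected loss $\alpha$ after $T$ rounds, then FedZMG reaches expected loss $\alpha+\varepsilon$ within $C\varepsilon^{-2}(1+\Lambda^2T/D)$ rounds, using $O(D)$ local steps per round.*
2. *If a run of FedZMG has expected loss $\alpha$ after $T\ge1$ rounds, then FedAvg reaches expected loss $\alpha+\varepsilon$ within $C\varepsilon^{-2}\Lambda^2DT$ rounds.*

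*Proof.* The case $\alpha>F(0)$ is trivial. FedAvg has $\nu=1$, and FedZMG has $1/(2D)\le\nu\le2/D$, so $\Gamma\le3$ for both. Bound $B(\alpha)^2$ by part (ii) for the given run, and insert the bound into part (i) for the other algorithm. ∎

## V. RESULTS ON EXPLICIT TASKS

In this section $\omega=0$, the dimension $d$ is large, and two clients of equal weight each hold one of two classes. Coordinates refer to an orthonormal basis of $\mathbf 1^\perp$.

### A. PARITIES OF ANY DEGREE

**Corollary 2.** *Fix $q\ge1$ and $\alpha\in(0,\log2)$, and let constants also depend on them. Let $x$ be uniform on $\mathbb S$, with class $Y(x)=\operatorname{sign}(x_1\cdots x_q)$. To reach expected cross-entropy $\alpha$ with plain averaging:*

1. *the uncentered variants need $cd^q/\Lambda^2$ rounds, and $Cd^q$ rounds suffice;*
2. *centered FedZMG needs $cd^{q-1}/\Lambda^2$ rounds, and $Cd^{q-1}$ rounds suffice.*

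*If both clients hold the pooled distribution instead, FedAvg with a suitable $E$ needs one round.*

*Proof.* Each client's second-moment matrix is at most $2I/d$, so $D\ge d/2$. By Theorem 1, applied at levels $\alpha$ and $\alpha/2$, it suffices to show that $B(\alpha)^2$ has order $d^q$.

The logits $(Md^{q/2}x_1\cdots x_q,\,0)$ have squared norm at most $q^{3/2}M^2d^q$. The vector $\sqrt d\,(x_1,\dots,x_q)$ converges in law to a standard Gaussian, so the loss is below $\alpha$ for a large constant $M$.

Conversely, let $S(s)=\sum_{j\ge1}j^{-3/2}s^j$. Convexity at zero, $\mathbb EY=0$ and the Cauchy–Schwarz inequality give

$$F(b+g)\ge\log2-\|g\|_S\sqrt{\mathbb E\,Y(x)Y(x')S(x^\top x')},$$

where $x'$ is an independent copy of $x$. Put $a_i=|x_ix_i'|$ and $w=\sum_{i>q}x_ix_i'$. Averaging over the signs of $x_1',\dots,x_q'$ turns the integrand into a $q$-fold difference of $S$. If $|w|+\sum_{i\le q}a_i\le1/2$, it is at most $C\prod_{i\le q}a_i$. The complementary event has probability at most $e^{-cd}$, and $|S|\le3$. Since $\mathbb E\prod_{i\le q}a_i\le\mathbb E\prod_{i\le q}x_i^2\le d^{-q}$, it follows that $B(\alpha)^2\ge cd^q$.

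For identical clients, Lemma 4 with one client and $E=1$ gives a number of steps after which the expected local loss is at most $\alpha$. Take that number as $E$. By convexity, averaging does not increase the expected loss. ∎

### B. A SEPARATION IN ACCURACY

The next task shows that the gap cannot be repaired by rescaling the logits or moving the decision threshold. Let

$$x=\Big(u/\sqrt d,\ \sqrt{1-|u|^2/d}\;\xi\Big),$$

where $\xi$ is uniform on the unit sphere of $\mathbb R^{d-2}$. In the first class, $u$ is uniform on $\{(1,4),(1,-2)\}$. In the second, it is uniform on the negatives of these points. The class is thus $Y=\operatorname{sign}(x_1)$.

**Corollary 3.** *With exact local gradients, the following hold.*

1. *For cross-entropy and plain averaging, centered FedZMG reaches zero classification error in $O(1)$ rounds. Every uncentered variant has error at least $1/4$ during its first $cd/\Lambda^2$ rounds, for every decision threshold.*
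2. *For the squared loss, centered FedZMG reaches loss $1/8$ in $O(1)$ rounds. With any stable parameters, the uncentered variants need $cd$ rounds without server momentum and $c\sqrt d$ rounds with it.*

*Proof.* Here $D\ge d/11$, and affine functions of $\sqrt d\,x_1$ give $B(\alpha)^2=O(d)$ for each fixed $\alpha>0$. By symmetry in $\xi$, all iterates depend on the data only through $u$. A cross-entropy below $\frac14\log2$ therefore forces all four values of $u$ to be classified correctly. Both upper bounds follow from Theorem 1(i).

For the squared loss, the best constant predictor has loss $1/4$. Lemma 3 gives $\sqrt{2F(b+g)}\ge\sqrt{1/2}-\sqrt{3/D}\,\|g\|_S$, so $B(1/8)^2\ge cd$. Theorem 1(iii) completes part 2.

For the lower bound in part 1, let $\psi$ be the first logit minus the second. Averaging the expansion $\Theta(s)=\vartheta_0+\vartheta_1s+\vartheta_2s^2+O(|s|^3)$ over $\xi$ gives the kernel

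$$\bar\Theta(u,u')=\vartheta_0+\frac{\vartheta_2+\vartheta_1u^\top u'}d+O(d^{-3/2}).$$

A local step adds $\sum_{u'}Y(u')w(u')\bar\Theta(\cdot,u')$ to $\psi$. The sum runs over the client's two points, and $w(u')\ge0$ is proportional to $1/(1+e^{Y(u')\psi(u')})$.

By Lemmas 6 and 3, during the first $T$ rounds the values of $\psi$ at these two points differ by at most $C\Lambda\sqrt{T/d}$. For $T\le cd/\Lambda^2$, the two weights are therefore within a factor $1.2$ of each other.

Let $u_0=(1,-2)$. The quantity $Y(u')u_0^\top u'$ equals $-7$ at $u'=\pm(1,4)$ and $5$ at $u'=\pm u_0$. If $w$ is the weight of the former point, a step changes $\psi(u_0)-\psi(-u_0)$ by at most

$$\frac{2\vartheta_1}d(-7w+6w)+O(d^{-3/2})\,w\le0.$$

Averaging preserves this sign, so $\psi(u_0)\le\psi(-u_0)$ throughout. Since $u_0$ is in the first class and $-u_0$ in the second, every threshold misclassifies one of them. ∎

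## VI. DISCUSSION

### A. ANALYZING THE RESULTS

The three questions of the introduction can now be answered within the model.

First, for single-class clients the projection is worth a factor $D$ in rounds, on every task that takes FedAvg at least about $D$ rounds. The factor is a cost of heterogeneity, since one round suffices when the clients are identical. This agrees qualitatively with [4], where the largest gain appeared on the most label-skewed dataset.

Second, no function is lost. By Lemma 3, all four variants have the same function space, and only the price of the constants changes in order of magnitude.

Third, the condition $\mathbf 1^\top(w_0-w^*)=0$ can be replaced by $W^l\mathbf 1=0$ at initialization, which requires no knowledge of the optimum. Some such condition is needed. With independent initial weights, the mean activation becomes a random offset of each neuron in the next layer, and centering the gradients does not remove it. An output bias at full scale, $\omega=1$, cancels the gain as well.

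### B. LIMITATIONS AND FUTURE WORK

The theorems concern the tangent-kernel limit. No rate in the width is proved, and feature learning, convolutional layers and client sampling are not treated. The experiments of [4] therefore lie outside the model. The constants depend on the depth and on the class balance. The effective dimension is at most the number of samples of any client, and it can be small for data that have not been whitened.

The lower bounds require single-class clients, or Assumption 3 with $B_0$ well below $B/\Lambda$. They do not cover control variates, adaptive optimizers or time-varying server learning rates, any of which may be able to handle the constant direction. For cross-entropy they also require plain averaging, and they weaken as the client learning rate grows. The most useful next steps are to quantify the gain under milder label skew and to determine whether it survives feature learning.

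## VII. CONCLUSION

For infinitely wide, fully connected ReLU networks, zero-mean weights and gradients together remove the weights' contribution to the constant term of the tangent kernel and preserve the order of all its other coefficients. With single-class clients, that term determines the number of rounds. FedAvg needs order $1+B^2$ rounds and centered FedZMG needs order $1+B^2/D$, for every task, up to logarithms and a fixed loss tolerance. Under the stated assumptions, a projection that uses no state and no extra communication thus saves a factor that grows with the dimension of the data.

## REFERENCES

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," arXiv:1806.00582, 2018.

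[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[4] F. Zantalis, E. Zervas, and G. Koulouras, "FedZMG: Efficient client-side optimization in federated learning," arXiv:2602.18384, 2026.

[5] H. Yong, J. Huang, X. Hua, and L. Zhang, "Gradient centralization: A new optimization technique for deep neural networks," ECCV, 2020.

[6] Y. LeCun, I. Kanter, and S. A. Solla, "Eigenvalues of covariance matrices: Application to neural-network learning," Phys. Rev. Lett., vol. 66, 1991.

[7] R. Karakida, S. Akaho, and S. Amari, "The normalization method for alleviating pathological sharpness in wide neural networks," NeurIPS, 2019.

[8] A. Jacot, F. Gabriel, F. Ged, and C. Hongler, "Freeze and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts," MSML, 2022.

[9] M. Murray, H. Jin, B. Bowman, and G. Montúfar, "Characterizing the spectrum of the NTK via a power series expansion," ICLR, 2023.

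[10] N. Agarwal, P. Awasthi, and S. Kale, "A deep conditioning treatment of neural networks," ALT, 2021.

[11] A. Brock, S. De, and S. L. Smith, "Characterizing signal propagation to close the performance gap in unnormalized ResNets," ICLR, 2021.

[12] G. Zhang, M. Beitollahi, A. Bie, and X. Chen, "Understanding the role of layer normalization in label-skewed federated learning," TMLR, 2024.

[13] D. Kim, D. Kim, S. K. Shyn, and K. Kim, "Federated learning for feature generalization with convex constraints," arXiv:2606.14416, 2026.

[14] B. Huang, X. Li, Z. Song, and X. Yang, "FL-NTK: A neural tangent kernel-based framework for federated learning analysis," ICML, 2021.

[15] B. Song, P. Khanduri, X. Zhang, J. Yi, and M. Hong, "FedAvg converges to zero training loss linearly for overparameterized multi-layer neural networks," ICML, 2023.

[16] M. Crawshaw, B. Woodworth, and M. Liu, "Constant stepsize local GD for logistic regression: Acceleration by instability," ICML, 2025.

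[17] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[18] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," NeurIPS, 2018.

[19] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang, "On exact computation with an infinitely wide neural net," NeurIPS, 2019.

[20] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," NeurIPS, 2019.

[21] L. Chen and S. Xu, "Deep neural tangent kernel and Laplace kernel have the same RKHS," ICLR, 2021.

[22] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, "Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency," COLT, 2024.

[23] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

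[24] Y. Cho and L. K. Saul, "Kernel methods for deep learning," NeurIPS, 2009.
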